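# Monotone Robust Elicitable Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust elicitable functional (REF) minimises the worst-case expected score over an uncertainty set of probability measures, and has been proposed as a risk measure. We determine when it is monotone, that is, when a larger loss never receives a smaller value. Fix one regular scoring function, such as the squared loss or a pinball loss, and a closed, convex, uniformly integrable uncertainty set on an atomless space. We prove that the REF is monotone if and only if the uncertainty set is the core of a submodular capacity. The answer does not depend on the score, and law invariance is not required. We also prove that the REF is itself elicitable only when there is no uncertainty. In particular, the Kullback-Leibler REF is neither monotone nor elicitable, for every regular score and every positive tolerance. For quantiles and expectiles, adding a rare catastrophic loss can remove its entire robustness margin. Finally, we identify the smallest enlargement of the Kullback-Leibler ball that restores monotonicity.

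## 1. Introduction

A risk measure used to set capital should be monotone: if one loss exceeds another in every state, it should not require less capital. Means, quantiles and expectiles are monotone, and so are their worst-case values over any set $\mathcal Q$ of probability measures. Miao and Pesenti (2024) account for model uncertainty in a different way. Starting from a scoring function $S$ that elicits a functional $R$, they define the robust elicitable functional (REF)
$$
\overline R(Y):=\operatorname*{argmin}_{z}\ \sup_{\mathbb Q\in\mathcal Q}\ \mathbb E^{\mathbb Q}[S(z,Y)], \tag{1}
$$
where $\mathcal Q$ is a Kullback-Leibler (KL) ball around a baseline $\mathbb P$. They give conditions under which the REF is positively homogeneous and translation invariant, but do not address monotonicity. We ask for which uncertainty sets the REF is monotone.

The closest earlier statement is in Righi, Müller and Moresco (2022), who study (1) for convex scores of the form $\ell(z-y)$ and dual sets of coherent risk measures. Proposition 2(i) of their arXiv version asserts monotonicity for all such sets. Its proof holds the worst-case measure fixed while the loss varies, and Corollary 1 below shows that the assertion fails in that generality. Some positive cases have been studied in other language. Levis and Cuenya (2004) treat monotonicity of best constant approximants in Lorentz spaces, which corresponds to power losses and distorted probabilities. Gotoh and Takano (2007) solve the newsvendor problem under Expected Shortfall in closed form.

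Submodular, or 2-alternating, capacities have several known characterisations. They govern least favourable pairs in robust testing (Huber and Strassen 1973). Their Choquet integrals are the comonotonic additive coherent risk measures (Schmeidler 1986), and also the submodular coherent risk measures (Chateauneuf and Cornet 2018; see also Wang and Yu 2026). Whitmeyer (2026, Theorem 4.2) derives a distortion representation of a law-invariant preference from monotone choice in all decision problems of a large class. Here the hypothesis concerns only the location of the minimiser for a single scoring function. It imposes no inequality on the values of the worst-case expectation.

Our main result, Theorem 1, is that this hypothesis already forces $\mathcal Q$ to be 2-alternating, and that conversely every 2-alternating set makes the REF monotone for all regular scores. The proof of necessity reduces the problem to convex subsets of a simplex. Monotonicity forces such a set to be a polytope and then determines the directions of its edges. The same local analysis gives Theorem 2: the REF is elicitable only if $\mathcal Q=\{\mathbb P\}$.

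Section 2 characterises monotonicity and Section 3 treats elicitability. Section 4 applies the results to KL uncertainty. Section 5 shows that uniform integrability cannot be dropped for a single score, and gives a characterisation that holds without it.

## 2. Monotonicity of robust elicitable functionals

### 2.1 Scoring functions and uncertainty sets

Let $(\Omega,\mathfrak F,\mathbb P)$ be a probability space and $I\subseteq\mathbb R$ an open interval. A *loss* is a random variable with values in a compact subset of $I$. A random variable is *simple* if it takes finitely many values. Inequalities between random variables hold $\mathbb P$-a.s., and $\|\cdot\|$ is the norm of $L^\infty$.

**Assumption 1 (Regular score).** The function $S\colon I\times I\to[0,\infty)$ is continuous and satisfies the following.

- *i)* $S(z,y)=0$ if and only if $z=y$.
- *ii)* $S(z,y)+S(z',y')\le S(z',y)+S(z,y')$ whenever $z\le z'$ and $y\le y'$.
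- *iii)* $z\mapsto\int S(z,y)\,dF(y)$ is quasi-convex for every distribution $F$ with compact support in $I$.
- *iv)* For some open interval $U\subseteq I$, the derivative $\partial_zS$ exists, is continuous and is non-zero on $\{(z,y)\in U^2:z\ne y\}$.

Assumption 1 is in force throughout. The baseline functional is $R(Y):=\operatorname{argmin}_z\mathbb E[S(z,Y)]$.

**Example 1 (Standard scores).** The quantile and expectile scores
$$
(\mathbf 1_{\{y\le z\}}-\alpha)\big(g(z)-g(y)\big)\qquad\text{and}\qquad |\mathbf 1_{\{y\le z\}}-\tau|\,\big(\phi(y)-\phi(z)-\phi'(z)(y-z)\big)
$$
are regular for $\alpha,\tau\in(0,1)$. Here $g$ is continuous and strictly increasing, with a continuous positive derivative on some interval, and $\phi\in C^2$ has $\phi''>0$. Indeed, both scores have the form $\int_y^zV(t,y)\,dg(t)$, with $g=\phi'$ in the second case. The function $V$ is non-increasing in $y$ and non-decreasing in $t$, which gives *ii)* and *iii)*. This covers the $b$-homogeneous scores for the mean, Value-at-Risk (VaR) and expectiles. The score $\ell(z-y)$ is also regular if $\ell\ge0$ is convex, vanishes exactly at $0$, and is differentiable elsewhere.

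An *uncertainty set* is a non-empty set $\mathcal Q$ of probability measures that are absolutely continuous with respect to $\mathbb P$. For $X\in L^\infty$, $A\in\mathfrak F$ and a loss $Y$, write
$$
\rho(X):=\sup_{\mathbb Q\in\mathcal Q}\mathbb E^{\mathbb Q}[X],\qquad c(A):=\rho(\mathbf 1_A),\qquad J_Y(z):=\rho\big(S(z,Y)\big).
$$
Thus $\overline R(Y)$ is the set of minimisers of $J_Y$ over $I$.

**Lemma 1.** *The score increases strictly as either argument moves away from the other. The REF is a non-empty compact interval $[\overline R^{\,l}(Y),\overline R^{\,u}(Y)]$. If $\|Y_n-Y\|\to0$, then*
$$
\liminf_n\overline R^{\,l}(Y_n)\ge\overline R^{\,l}(Y)\qquad\text{and}\qquad\limsup_n\overline R^{\,u}(Y_n)\le\overline R^{\,u}(Y).
$$

*Proof.* Assumption 1 *i)* and *ii)* give $S(z,y)\ge S(z,w)+S(w,y)$ for $w$ between $z$ and $y$. This proves the first claim. It also shows that $J_Y$ decreases strictly to the left of $\operatorname{ess\,inf}Y$ and increases strictly to the right of $\operatorname{ess\,sup}Y$. As $J_Y$ is continuous and quasi-convex, the second claim follows. The third holds because $J_{Y_n}\to J_Y$ locally uniformly and the minimisers stay in a compact subset of $I$. ∎

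**Definition 1 (Monotonicity).** The REF is **monotone** if $Y\le Y'$ implies both $\overline R^{\,l}(Y)\le\overline R^{\,l}(Y')$ and $\overline R^{\,u}(Y)\le\overline R^{\,u}(Y')$. It is **weakly monotone** if
$$
\overline R^{\,l}(Y)\le\overline R^{\,u}(Y') \tag{2}
$$
for all simple losses with $Y<Y'$.

If weak monotonicity fails, no rule for selecting a minimiser is monotone. If it holds, then (2) holds for all losses $Y\le Y'$. To see this, approximate $Y$ strictly from below and $Y'$ strictly from above by simple losses, and apply Lemma 1.

**Definition 2 (2-alternating uncertainty set).** The set $\mathcal Q$ is **2-alternating** if
$$
\rho(X)=\int_0^\infty c(X>t)\,dt\qquad\text{for all }0\le X\in L^\infty. \tag{3}
$$

Applying (3) to $\mathbf 1_A+\mathbf 1_B$ shows that $c$ is then submodular:
$$
c(A\cup B)+c(A\cap B)\le c(A)+c(B).
$$
The next assumption is imposed only where stated.

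**Assumption 2 (Uncertainty set).** The measure $\mathbb P$ is atomless, and the densities of the measures in $\mathcal Q$ form a closed, convex, uniformly integrable subset of $L^1$.

Under Assumption 2, $\mathcal Q$ is weakly compact by the Dunford-Pettis theorem, and $c(A)\to0$ as $\mathbb P(A)\to0$. We write $\mathcal Q(X)$ for the non-empty set of measures attaining $\rho(X)$.

Such a set is 2-alternating exactly when $c$ is submodular and $\mathcal Q$ equals the *core* $\{\mathbb Q\ll\mathbb P:\mathbb Q\le c\}$. One direction follows from (3) and separation. For the other, the Choquet integral of a submodular capacity is the maximal expectation over the finitely additive probabilities that it dominates (Schmeidler 1986). Here all of these are countably additive and absolutely continuous.

### 2.2 Sufficiency

**Proposition 1.** *If $\mathcal Q$ is 2-alternating, then $J_{Y'}-J_Y$ is non-increasing for all losses $Y\le Y'$, and the REF is monotone.*

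*Proof.* Fix an event $B$ and a loss $Y_0$. Let $Y^y$ equal $y$ on $B$ and $Y_0$ elsewhere. For $E\subseteq B^c$, put $m(E):=c(E\cup B)-c(E)\ge0$. By submodularity, $m$ is non-increasing in $E$. With $E_z(t):=B^c\cap\{S(z,Y_0)>t\}$, equation (3) gives
$$
J_{Y^y}(z)=\int_0^\infty c\big(E_z(t)\big)\,dt+\int_0^{S(z,y)}m\big(E_z(t)\big)\,dt.
$$
Let $\mu_z$ be the signed Stieltjes measure of $S(z,\cdot)$, and put $M_z(y):=m\big(E_z(S(z,y))\big)$. Changing variables on each side of $z$, we obtain for $y_1<y_2$
$$
J_{Y^{y_2}}(z)-J_{Y^{y_1}}(z)=\int_{y_1}^{y_2}M_z(y)\,\mu_z(dy). \tag{4}
$$
Let $z<z'$. Assumption 1 *ii)* says that $\mu_{z'}\le\mu_z$. We show that $M_{z'}\mu_{z'}\le M_z\mu_z$ on each of three regions.

- On $[z,z']$ we have $\mu_{z'}\le0\le\mu_z$, which suffices.
- On $\{y>z'\}$ we have $0\le\mu_{z'}\le\mu_z$. Moreover, $S(z,u)>S(z,y)$ implies $S(z',u)>S(z',y)$. This follows from Lemma 1 if $u>y$, and from Assumption 1 *ii)* if $u<y$. Hence $0\le M_{z'}(y)\le M_z(y)$.
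- On $\{y<z\}$ we have $\mu_{z'}\le\mu_z\le0$. Moreover, $S(z',u)>S(z',y)$ implies $S(z,u)>S(z,y)$. This follows from Lemma 1 if $u<y$, and from Assumption 1 *ii)* if $u>y$. Hence $M_{z'}(y)\ge M_z(y)\ge0$.

Thus (4) is non-increasing in $z$. For simple $Y\le Y'$, raise the loss on one cell of a common partition at a time and add the differences. Uniform approximation then proves the first claim for all $Y\le Y'$.

The last step is the usual argument of Topkis (1978). If $z\in\overline R(Y)$, $z'\in\overline R(Y')$ and $z'<z$, then
$$
0\le J_{Y'}(z)-J_{Y'}(z')\le J_Y(z)-J_Y(z')\le0.
$$
So $z'\in\overline R(Y)$ and $z\in\overline R(Y')$, which orders both endpoints. ∎

### 2.3 Necessity

We use two published results.

**Exposing functionals** (Lau 1976). The functionals that strongly expose a weakly compact convex subset of a Banach space form a dense $G_\delta$ subset of the dual. Thus, under Assumption 2, there is a dense $G_\delta$ set of $W\in L^\infty$ with the following property. The set $\mathcal Q(W)$ is a singleton, and every sequence in $\mathcal Q$ with $\mathbb E^{\mathbb Q_n}[W]\to\rho(W)$ converges to its element in total variation.

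**Lyapunov's convexity theorem** (Lyapunov 1940). Given finitely many atomless probability measures, a partition $B_1,\dots,B_n$ and $a\in[0,1]^n$, there is an event $A$ with $\mathbb Q(A\cap B_i)=a_i\mathbb Q(B_i)$ for every $i$ and each given measure $\mathbb Q$. We may take $B_i\subseteq A$ when $a_i=1$, and $B_i\subseteq A^c$ when $a_i=0$.

We first construct losses whose score at a given point is prescribed. Fix $z_0\in U$ and a small $s_0>0$. For $|w|\le s_0/2$ there are unique points $y_-(w)<z_0<y_+(w)$ in $U$ with
$$
S\big(z_0,y_\pm(w)\big)=s_0+w.
$$
Both maps are continuous, $y_+$ is increasing, and $y_-$ is decreasing. Define
$$
v_-:=\partial_zS(z_0,y_-(0))>0,\qquad v_+:=-\partial_zS(z_0,y_+(0))>0,\qquad\theta:=\frac{v_-}{v_-+v_+}\in(0,1).
$$
For an event $A$ and $\|W\|\le s_0/2$, set
$$
Y_{W,A}:=y_+(W)\mathbf 1_A+y_-(W)\mathbf 1_{A^c}.
$$

**Lemma 2 (Localisation).** *Let Assumption 2 hold. For each $\gamma>0$ there is $\delta\in(0,s_0/2)$ such that, for all events $A$ and all $\|W\|\le\delta$:*

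- *i) if $\mathbb Q(A)\ge\theta+\gamma$ for all $\mathbb Q\in\mathcal Q(W)$, then $\overline R^{\,l}(Y_{W,A})>z_0$;*
- *ii) if $\mathbb Q(A)\le\theta-\gamma$ for all $\mathbb Q\in\mathcal Q(W)$, then $\overline R^{\,u}(Y_{W,A})<z_0$;*
- *iii) if each of these two inequalities holds for some $\mathbb Q\in\mathcal Q(W)$, then $\overline R(Y_{W,A})=\{z_0\}$.*

*Proof.* Write $Y:=Y_{W,A}$ and $D:=\partial_zS(z_0,Y)$. The loss $Y$ takes values in a compact subset of $U\setminus\{z_0\}$. Hence $S(z_0+t,Y)=s_0+W+tD+o(t)$ in $L^\infty$, and
$$
J_Y(z_0+t)=s_0+\rho(W+tD)+o(t).
$$
As $t\to0$, weak cluster points of maximisers for $W+tD$ lie in $\mathcal Q(W)$. The one-sided derivatives are therefore
$$
J_Y'(z_0+)=\max_{\mathbb Q\in\mathcal Q(W)}\mathbb E^{\mathbb Q}[D],\qquad J_Y'(z_0-)=\min_{\mathbb Q\in\mathcal Q(W)}\mathbb E^{\mathbb Q}[D].
$$
By continuity of $\partial_zS$, we can choose $\delta$, independently of $A$ and $W$, so that
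$$
\big\|D-(v_-+v_+)(\theta-\mathbf 1_A)\big\|<(v_-+v_+)\gamma.
$$
The three cases then give $J_Y'(z_0+)<0$, $J_Y'(z_0-)>0$, and $J_Y'(z_0-)<0<J_Y'(z_0+)$, respectively. The conclusions follow from quasi-convexity of $J_Y$. ∎

Raising $W$ on $A$ and lowering it on $A^c$ increases $Y_{W,A}$. If the REF is weakly monotone, such a change cannot move the worst-case probability of $A$ from above $\theta$ to below $\theta$. We now study this restriction in finite dimensions.

Let $\Delta_n$ be the probability simplex and $e_1,\dots,e_n$ the unit vectors. For a non-empty compact convex $G\subseteq\Delta_n$ and $x\in\mathbb R^n$, let $G(x)$ be the set of maximisers of $q\cdot x$ over $q\in G$. Call $d\in\mathbb R^n$ *compatible* with $a\in[0,1]^n$ if $d_i>0$ only when $a_i=1$, and $d_i<0$ only when $a_i=0$.

**Definition 3 (Reversal).** A **reversal** of $G$ is a triple $(x,a,d)$, with $d$ compatible with $a$, such that
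$$
q\cdot a>\theta\ \text{ for all }q\in G(x),\qquad q\cdot a<\theta\ \text{ for all }q\in G(x+d).
$$

Fix an integer $N>2/\theta$ and put $\kappa:=\min\{\theta,1-\theta\}/(4N)$.

**Lemma 3 (Rigidity).** *Let $K\subseteq\Delta_n\cap[0,\kappa]^n$ be non-empty, compact and convex, with no reversal. Then $K$ is a polytope, and each edge is parallel to some $e_i-e_j$. Consequently, $x\mapsto\max_{q\in K}q\cdot x$ is linear on the cone $\{x_{\pi(1)}\ge\dots\ge x_{\pi(n)}\}$ for every permutation $\pi$.*

*Proof.* **Part 1: exposed faces have no reversal.** Let $G$ have no reversal, and let $G':=G(e)$ for some $e\in\mathbb R^n$. If $q_t\in G(te+x)$ and $r\in G'$, then $q_t\cdot(te+x)\ge r\cdot(te+x)$. For $t>0$ this gives $q_t\cdot x\ge r\cdot x$, and as $t\to\infty$ it gives $q_t\cdot e\to r\cdot e$. So every limit point of $q_t$ lies in $G'(x)$. By compactness, a reversal $(x,a,d)$ of $G'$ would give a reversal $(te+x,a,d)$ of $G$ for large $t$.

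**Part 2: $K$ is a polytope.** Let $G$ have no reversal and more than one point. Let $L$ be the set of coordinates that are not constant on $G$. We claim that for every $x$ there are $i\in L$ and $\sigma\in\{-1,1\}$ with
$$
G(x)\cap G(\sigma e_i)\ne\emptyset. \tag{5}
$$
The sum $\sum_{j\in L}q_j$ is a positive constant on $G$. If $x$ is constant on $L$, then $G(x)=G$ and (5) is clear. Otherwise, take $q^*\in G(x)$ and set
$$
\bar x:=\frac{\sum_{j\in L}q_j^*x_j}{\sum_{j\in L}q_j^*},\qquad a_j:=\begin{cases}\theta+\lambda(x_j-\bar x),&j\in L,\\ \theta,&j\notin L,\end{cases}
$$
where $\lambda>0$ is the largest number for which $a\in[0,1]^n$. For all $q\in G$,
$$
q\cdot a=\theta+\lambda\,(q-q^*)\cdot x\le\theta,\quad\text{with equality exactly on }G(x). \tag{6}
$$
By maximality of $\lambda$, one of two cases occurs.

- Some $i\in L$ has $a_i=1$. Put $\sigma:=1$ and $a^\eta_j:=a_j+\eta(1-a_j)$.
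- All coordinates of $a$ are below $1$, and some $i\in L$ has $a_i=0$. Put $\sigma:=-1$ and $a^\eta:=(1+\eta)a$.

In both cases, for small $\eta>0$ we have $a^\eta\in[0,1]^n$ and $q\cdot a^\eta>\theta$ on $G(x)$. Moreover, $t\sigma e_i$ is compatible with $a^\eta$ for every $t>0$. As there is no reversal, some $q\in G(x+t\sigma e_i)$ has $q\cdot a^\eta\ge\theta$.

Letting $\eta\to0$ gives $q_t\in G(x+t\sigma e_i)$ with $q_t\cdot a\ge\theta$. By (6), $q_t\in G(x)$. Any limit point of $q_t$ as $t\to\infty$ then proves (5).

The face $G':=G(\sigma e_i)$ has no reversal by Part 1. It has fewer non-constant coordinates than $G$, and (5) gives $G'(x)\subseteq G(x)$. Starting from $K$ and repeating at most $n$ times, we reach a face consisting of a single point of $K(x)$. This point is determined by the sequence of pairs $(i,\sigma)$, and there are finitely many such sequences. Hence one finite subset of $K$ meets $K(x)$ for every $x$. By separation, $K$ is its convex hull.

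**Part 3: the edges.** Let $G=[q^1,q^2]$ be an edge of $K$. It is an exposed face, so it has no reversal. Put $v:=q^2-q^1$ and $\bar q:=(q^1+q^2)/2$, and note that $\sum_jv_j=0$. There are no $a\in[0,1]^n$ and index $i$ with
$$
\bar q\cdot a=\theta,\qquad v\cdot a<0,\qquad a_i=1,\qquad v_i>0. \tag{7}
$$
Indeed, (7) gives $G(-e_i)=\{q^1\}$, $G(e_i)=\{q^2\}$ and $q^1\cdot a>\theta>q^2\cdot a$. Then $(-e_i,a,2e_i)$ would be a reversal.

If $T$ has at most $2N$ elements, then $\sum_{j\in T}\bar q_j\le\min\{\theta,1-\theta\}/2$. Thus any values $a_j\in[0,1]$, $j\in T$, extend to a vector with $\bar q\cdot a=\theta$, by giving all other coordinates the value
$$
\beta:=\frac{\theta-\sum_{j\in T}\bar q_ja_j}{1-\sum_{j\in T}\bar q_j}\in[\theta/2,1].
$$
Suppose that $v$ has at least three non-zero coordinates. We construct a solution of (7), interchanging $q^1$ and $q^2$ where needed.

- Suppose that at least $N$ non-zero coordinates have the same sign, say positive. Let $T$ consist of $N$ of them, and let $i\in T$ minimise $v_i$. Set $a_i=1$ and $a=0$ on $T\setminus\{i\}$. Then
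$$v\cdot a=v_i-\beta\sum_{j\in T}v_j\le v_i(1-N\theta/2)<0.$$
- Otherwise, the support $T$ of $v$ has fewer than $2N$ elements. Two of them, $i$ and $j$, carry the same sign, say positive. Set $a_j=0$ and $a=1$ on $T\setminus\{j\}$. Then $v\cdot a=-v_j<0$.

Both cases are impossible, so $v$ is a multiple of some $e_i-e_j$.

Finally, if $x$ has distinct coordinates, then $K(x)$ contains no edge and is a single vertex. This vertex is locally constant in $x$, hence constant on the connected set $\{x_{\pi(1)}>\dots>x_{\pi(n)}\}$. It remains a maximiser on the closure, which proves linearity. ∎

**Theorem 1 (Monotonicity).** *Fix a regular score and let Assumption 2 hold. The following are equivalent:*

- *i) $\mathcal Q$ is 2-alternating;*
- *ii) the REF is monotone;*
- *iii) the REF is weakly monotone.*

*Proof.* Proposition 1 shows that *i)* implies *ii)*, which clearly implies *iii)*. Assume *iii)*. Let $B_1,\dots,B_n$ be a partition with $c(B_i)\le\kappa$ for all $i$, and define the compact convex set
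$$
K:=\big\{(\mathbb Q(B_1),\dots,\mathbb Q(B_n)):\mathbb Q\in\mathcal Q\big\}.
$$
Suppose that $K$ has a reversal $(x,a,d)$. Put $X:=\sum_ix_i\mathbf 1_{B_i}$ and $X':=\sum_i(x_i+d_i)\mathbf 1_{B_i}$. By Lau's theorem and the Baire category theorem, there are arbitrarily small $H\in L^\infty$ such that
$$
\mathcal Q(X+H)=\{\mathbb Q\}\qquad\text{and}\qquad\mathcal Q(X'+H)=\{\mathbb Q'\}
$$
are both singletons. Let $q,q'\in K$ be the images of $\mathbb Q,\mathbb Q'$. They maximise the inner products with $x$ and $x+d$, respectively, up to an error $2\|H\|$. By compactness, $q\cdot a>\theta>q'\cdot a$ if $H$ is small enough. Fix such an $H$.

Lyapunov's theorem gives an event $A$ with $\mathbb Q(A)=q\cdot a$ and $\mathbb Q'(A)=q'\cdot a$. It contains the cells with $a_i=1$ and avoids those with $a_i=0$. By compatibility, $X'\ge X$ on $A$ and $X'\le X$ on $A^c$. Hence, for small $\lambda>0$,
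$$
Y:=Y_{\lambda(X+H),A}\ \le\ Y':=Y_{\lambda(X'+H),A}.
$$
Scaling by $\lambda$ does not change the maximising measures. For small $\lambda$, Lemma 2 therefore gives $\overline R^{\,l}(Y)>z_0>\overline R^{\,u}(Y')$, contradicting (2).

Thus $K$ has no reversal. Let $X=\sum_ix_i\mathbf 1_{B_i}$, with the cells labelled so that $x_1\ge\dots\ge x_n\ge x_{n+1}:=0$. By Lemma 3,
$$
\rho(X)=\sum_{i=1}^n(x_i-x_{i+1})\,c(B_1\cup\dots\cup B_i),
$$
which is (3). By Assumption 2, every finite partition has a refinement with $c(B_i)\le\kappa$. So (3) holds for all simple $X\ge0$, and by uniform approximation for all bounded $X\ge0$. ∎

**Remark 1.** Under Assumption 2, monotonicity for one regular score therefore implies monotonicity for all of them. If $\rho$ is law invariant, the condition is that $\rho$ be a distortion risk measure with a concave distortion, such as Expected Shortfall.

## 3. Elicitability of the robust functional

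Forecasts of the REF could be compared through realised scores if the REF were itself elicitable. By this we mean that $\overline R(Y)=\operatorname{argmin}_z\mathbb E[\widetilde S(z,Y)]$ for some scoring function $\widetilde S$ and all losses $Y$.

Say that the REF has *convex level sets* if it depends only on the $\mathbb P$-law of $Y$ and, for each $z$, the laws whose REF contains $z$ form a convex set. Elicitability implies this property, because expected scores are linear in the law (see Gneiting 2011).

**Theorem 2 (Elicitability).** *Fix a regular score and let Assumption 2 hold. The following are equivalent:*

- *i) $\mathcal Q=\{\mathbb P\}$;*
- *ii) the REF is elicitable;*
- *iii) the REF has convex level sets.*

*Proof.* Only the implication from *iii)* to *i)* needs proof.

**Part 1: $\mathcal Q$ is a singleton.** Suppose that $\mathbb Q_1,\mathbb Q_2\in\mathcal Q$ and $\mathbb Q_1(C)<\mathbb Q_2(C)$ for some event $C$. Choose $r\ne\mathbb P(C)$ strictly between these two numbers. Apply Lyapunov's theorem to $\mathbb P,\mathbb Q_1,\mathbb Q_2$, with the weights $\theta+t(\mathbf 1_C-r)$ for a small $t>0$. This gives an event $E$ with
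$$
\mathbb Q_1(E)<\theta<\mathbb Q_2(E)\qquad\text{and}\qquad p:=\mathbb P(E)\ne\theta.
$$
Choose $\gamma>0$ smaller than $\theta-\mathbb Q_1(E)$, $\mathbb Q_2(E)-\theta$ and $|p-\theta|/2$. Take $\delta$ from Lemma 2.

For a constant $w$ with $|w|\le\delta$ we have $\mathcal Q(w)=\mathcal Q$. By Lemma 2 *iii)*, the loss $Y_{w,E}$ has REF $\{z_0\}$. Its law $F_w$ puts mass $p$ on $y_+(w)$ and mass $1-p$ on $y_-(w)$.

Now take a strongly exposing functional of $\mathcal Q$, with exposed measure $\mathbb Q$. Approximating it uniformly and rescaling, we obtain a simple $W$ with $\|W\|\le\delta$ such that
$$
|\mathbb Q'(A)-\mathbb Q(A)|\le\gamma\qquad\text{for all }\mathbb Q'\in\mathcal Q(W)\text{ and }A\in\mathfrak F.
$$
By Lyapunov's theorem, choose $A$ to occupy the fraction $p$ of each level set of $W$, under both $\mathbb P$ and $\mathbb Q$. The law of $Y_{W,A}$ is then a finite mixture of the laws $F_w$, so its REF contains $z_0$. However, $|\mathbb Q'(A)-p|\le\gamma$ on $\mathcal Q(W)$, so Lemma 2 *i)* or *ii)* excludes $z_0$. This is a contradiction.

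**Part 2: the singleton is $\{\mathbb P\}$.** Suppose that $\mathcal Q=\{\mathbb Q\}$ and $\mathbb Q(C)>\mathbb P(C)$ for some $C$. The weights $\theta\pm t(\mathbf 1_C-\mathbb P(C))$ give events $E_\pm$ with $\mathbb P(E_\pm)=\theta$ and $\mathbb Q(E_-)<\theta<\mathbb Q(E_+)$. The losses $Y_{0,E_-}$ and $Y_{0,E_+}$ have the same law. By Lemma 2 their REFs lie on opposite sides of $z_0$, again a contradiction. ∎

## 4. Application to Kullback-Leibler uncertainty

Throughout this section $\mathbb P$ is atomless and $\varepsilon>0$.

### 4.1 Divergence balls and finitely many scenarios

**Corollary 1.** *For every regular score, the REF is neither weakly monotone nor elicitable in each of the following cases:*

- *i) $\mathcal Q=\{\mathbb Q\ll\mathbb P:\mathbb E[\varphi(d\mathbb Q/d\mathbb P)]\le\varepsilon\}$, where $\varphi\colon[0,\infty)\to\mathbb R$ is continuous and strictly convex, $\varphi(1)=0$, and $\varphi(t)/t\to\infty$ as $t\to\infty$;*
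- *ii) $\mathcal Q$ is the convex hull of finitely many measures $\mathbb Q_j\ll\mathbb P$ that are not all equal.*

Case *i)* includes the KL and $\chi^2$ balls.

*Proof.* Both sets satisfy Assumption 2, the first by Fatou's lemma and the de la Vallée Poussin criterion. Neither is a singleton. By Theorems 1 and 2, it remains to show that neither is 2-alternating.

*i)* Choose $A\subset B$ with $0<\mathbb P(A)<\mathbb P(B)$ and $c(B)<1$. If (3) held, a maximiser $\mathbb Q$ for $\mathbf 1_A+\mathbf 1_B$ would attain both $c(A)$ and $c(B)$.

A measure attaining $c(A)$ has divergence exactly $\varepsilon$, since otherwise mixing it with $\mathbb P(\cdot\mid A)$ would increase the probability of $A$. Its density is $\sigma(A)$-measurable, since otherwise conditioning on $\sigma(A)$ would strictly lower the divergence without changing that probability. The same holds for $B$. Hence the density of $\mathbb Q$ is constant on $A^c$ and on $B$. These sets overlap and cover $\Omega$, so $\mathbb Q=\mathbb P$. But $\mathbb P$ has divergence $0$, a contradiction.

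*ii)* Choose $A$ such that the numbers $\mathbb Q_j(A)$ are not all equal. By Lyapunov's theorem, split $A$ into $A_1,A_2$ and $A^c$ into $C_1,C_2$, with each split being into equal halves under every $\mathbb Q_j$. The events $E:=A_1\cup C_1$ and $E':=A_1\cup C_2$ have $c(E)+c(E')=1$, whereas
$$
c(E\cap E')+c(E\cup E')=1+\tfrac12\big(\max_j\mathbb Q_j(A)-\min_j\mathbb Q_j(A)\big)>1.
$$
So $c$ is not submodular. ∎

### 4.2 The size of the failure

Let $\mathcal Q_\varepsilon$ be the KL ball of radius $\varepsilon$, and write
$$
\mathrm{kl}(q\,\|\,p):=q\log\frac qp+(1-q)\log\frac{1-q}{1-p},\qquad h_\varepsilon(p):=\max\{q\in[0,1]:\mathrm{kl}(q\,\|\,p)\le\varepsilon\}.
$$
Conditioning densities on $\sigma(A)$ shows that $c(A)=h_\varepsilon(\mathbb P(A))$ for this ball.

The violations constructed in Theorem 1 may be small. For the KL ball they can be as large as the whole difference between the REF and the baseline functional. The reason is that the worst-case measure may spend its entire tolerance on one rare event.

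**Proposition 2 (Rare catastrophes).** *Let $\mathcal Q=\mathcal Q_\varepsilon$, $I=\mathbb R$ and $S(z,y)=|\mathbf 1_{\{y\le z\}}-\tau|\,|z-y|^k$, where $\tau\in(0,1)$ and $k\ge1$. For every loss $Y$ there are losses $Y_n\ge Y$ such that $Y_n\to Y$ in $L^r$ for all $r<\infty$, and*
$$
\sup_{z\in\overline R(Y_n)}\operatorname{dist}\big(z,R(Y)\big)\to0.
$$

*Proof.* Choose events $B_n$ with $0<p_n:=\mathbb P(B_n)\to0$, and put $c_n:=h_\varepsilon(p_n)\to0$. For large $n$ we have $\mathrm{kl}(c_n\|p_n)=\varepsilon$. Since
$$
\mathrm{kl}(q\,\|\,p)=q\log(1/p)+o(1)\qquad\text{as }p,q\to0, \tag{8}
$$
it follows that $c_n\log(1/p_n)\to\varepsilon$.

Set $t_n:=c_n^{-1/(k-1/2)}$, so that $c_nt_n^k\to\infty$ and $c_nt_n^{k-1}\to0$. Let $Y_n$ equal $t_n$ on $B_n$ and $Y$ elsewhere. After discarding finitely many terms, $Y_n\ge Y$. Convergence in $L^r$ holds because $p_n$ decays exponentially in $1/c_n$.

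We first show that if $\mathbb Q_n\in\mathcal Q_\varepsilon$ and $\mathbb Q_n(B_n)/c_n\to1$, then $\mathbb Q_n\to\mathbb P$ in total variation. The chain rule gives
$$
\varepsilon\ge\mathrm{kl}\big(\mathbb Q_n(B_n)\,\|\,p_n\big)+\mathbb Q_n(B_n^c)\,D_{KL}\big(\mathbb Q_n(\cdot\mid B_n^c)\,\|\,\mathbb P(\cdot\mid B_n^c)\big).
$$
By (8), the first term tends to $\varepsilon$. So the conditional divergence tends to $0$, and Pinsker's inequality gives the claim.

Fix $z$. We have $S(z,t_n)=\tau t_n^k+O(t_n^{k-1})$ and $\mathbb Q(B_n)\le c_n$. Hence, uniformly over $\mathbb Q\in\mathcal Q_\varepsilon$,
$$
\mathbb E^{\mathbb Q}[S(z,Y_n)]-\tau c_nt_n^k=\mathbb E^{\mathbb Q}[S(z,Y)]-\tau t_n^k\big(c_n-\mathbb Q(B_n)\big)+o(1). \tag{9}
$$
Along measures with $\mathbb Q(B_n)=c_n$, the right side tends to $\mathbb E[S(z,Y)]$.

Along maximisers $\mathbb Q_n$ of (9), the term $t_n^k(c_n-\mathbb Q_n(B_n))$ must therefore stay bounded. Thus $\mathbb Q_n(B_n)/c_n\to1$, and the upper limit of (9) is at most $\mathbb E[S(z,Y)]$. We conclude that
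$$
J_{Y_n}(z)-\tau c_nt_n^k\to\mathbb E[S(z,Y)]\qquad\text{for every }z.
$$
These functions are convex and the limit is coercive. Their minimisers therefore eventually lie in every neighbourhood of $R(Y)$. ∎

**Example 2 (Robust VaR).** Take the pinball loss at level $0.95$, the tolerance $\varepsilon=0.1$, and $Y=\mathbf 1_A$ with $\mathbb P(A)=0.01$. The baseline VaR is $0$. Since $\mathrm{kl}(0.05\,\|\,0.01)\approx0.041<\varepsilon$, we have $c(A)>0.05$.

On $(0,0.95)$ the slope of $J_Y$ is $0.05-c(A)<0$, and on $(0.95,1)$ it is at least $0.04$. So the robust VaR of $Y$ is $0.95$. By Proposition 2, there are larger losses whose robust VaR is arbitrarily close to $0$.

### 4.3 The smallest monotone enlargement

Monotonicity is restored by imposing the KL constraint on each event separately. Define
$$
\mathcal Q_\varepsilon^*:=\big\{\mathbb Q\ll\mathbb P:\ \mathrm{kl}\big(\mathbb Q(A)\,\|\,\mathbb P(A)\big)\le\varepsilon\ \text{ for all }A\in\mathfrak F\big\}.
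$$

**Corollary 2.** *Fix a regular score. Among the uncertainty sets that satisfy Assumption 2, contain $\mathcal Q_\varepsilon$ and have a monotone REF, the smallest is $\mathcal Q_\varepsilon^*$. Its REF is*
$$
\operatorname*{argmin}_{z\in I}\int_0^\infty h_\varepsilon\big(\mathbb P(S(z,Y)>t)\big)\,dt. \tag{10}
$$

*Proof.* The inequality $\mathrm{kl}(q\|p)\le\varepsilon$ is equivalent to $1-h_\varepsilon(1-p)\le q\le h_\varepsilon(p)$. So $\mathcal Q_\varepsilon^*$ is the core of $h_\varepsilon\circ\mathbb P$. It contains $\mathcal Q_\varepsilon$ and has the same upper probability. It is closed and convex, and it is uniformly integrable because $h_\varepsilon(0+)=0$.

Joint convexity of $\mathrm{kl}$ makes $h_\varepsilon$ concave, so $h_\varepsilon\circ\mathbb P$ is submodular. Hence $\mathcal Q_\varepsilon^*$ is 2-alternating, which gives (10) and monotonicity.

By Theorem 1, any other admissible set is the core of its upper probability. That upper probability dominates $h_\varepsilon\circ\mathbb P$, so the set contains $\mathcal Q_\varepsilon^*$. ∎

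The enlargement leaves the worst-case probability of every event unchanged. The homogeneity and translation arguments of Miao and Pesenti (2024, Section 3.1) also apply to it. For the pinball and asymmetric squared losses, both endpoints of (10) are thus positively homogeneous monetary risk measures.

## 5. Arbitrary uncertainty sets

Uniform integrability cannot be removed from Theorem 1.

**Example 3 (Heavy contamination).** On an atomless space, let $\rho_\varepsilon$ be the worst-case expectation over $\mathcal Q_\varepsilon$. Let $\mathcal Q$ be the dual set of
$$
\rho(X):=\tfrac23\operatorname{ess\,sup}X+\tfrac13\rho_\varepsilon(X).
$$
This set is not 2-alternating, because $\operatorname{ess\,sup}$ satisfies (3) and $\rho_\varepsilon$ does not.

For $S(z,y)=|z-y|$, the first term of $J_Y$ has slope $-\frac23$ to the left of the midrange of $Y$ and slope $\frac23$ to its right. The second term is $\frac13$-Lipschitz. So the REF equals $(\operatorname{ess\,inf}Y+\operatorname{ess\,sup}Y)/2$, which is monotone.

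If all quantile levels are available, no assumption on $\mathcal Q$ or $\mathbb P$ is needed, and the proof is much shorter.

**Proposition 3.** *An arbitrary uncertainty set is 2-alternating if and only if the REF of the pinball loss $(\mathbf 1_{\{y\le z\}}-\alpha)(z-y)$ on $\mathbb R$ is weakly monotone for every $\alpha\in(0,1)$.*

*Proof.* Proposition 1 gives one direction. For the other, let $X>0$ be simple, and suppose that $X>s$ on an event $A$ and $X<s$ on $A^c$, for some $s>0$. The function $f(t):=\rho(X+t\mathbf 1_A)$ is convex, with slopes in $[0,c(A)]$. Suppose that $f'(0+)<c(A)$, and choose $\alpha$ with
$$
f'(0+)<1-\alpha<c(A).
$$
For simple $W>0$, let $Y_W$ equal $W/\alpha$ on $A$ and $-W/(1-\alpha)$ on $A^c$. For $z$ near $0$,
$$
J_{Y_W}(z)=(1-\alpha)z+\rho(W-z\mathbf 1_A).
$$
For $W=X$, the left derivative at $0$ is $1-\alpha-f'(0+)>0$, so $\overline R^{\,u}(Y_X)<0$.

For $W=s+\eta(\mathbf 1_A-\mathbf 1_{A^c})$ with small $\eta>0$, the derivative at $0$ is $1-\alpha-c(A)<0$, so $\overline R^{\,l}(Y_W)>0$. Since $Y_W\le Y_X$, this contradicts (2).

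Hence $\rho(X+t\mathbf 1_A)=\rho(X)+t\,c(A)$ for all $t\ge0$. By translation and continuity, this holds for every simple $X$ whose values on $A$ are at least its values on $A^c$. Adding the layers of a simple function from the bottom upwards gives (3) for simple $X\ge0$. Uniform approximation completes the proof. ∎

## 6. Conclusion

For closed, convex, uniformly integrable uncertainty sets on atomless spaces, the monotonicity of a REF is decided by the uncertainty set alone. It holds for the cores of submodular capacities and fails for every other set, whichever regular score is used. Elicitability is lost under any uncertainty at all.

No choice of regular score or positive tolerance therefore makes the KL REF a monetary risk measure. The set $\mathcal Q_\varepsilon^*$ is the smallest enlargement of the KL ball that restores monotonicity, and its REF solves the explicit one-dimensional problem (10). We have not treated vector-valued REFs, or uncertainty sets that move with the loss, such as Wasserstein balls around its distribution.
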